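# The Horn Problem for the Phases of Matrix Geometric Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low phase-rank approximation rests on an analogy: geometric means should act on the canonical phases of sectorial matrices as arithmetic means act on eigenvalues and singular values. For eigenvalues, this action is completely described by the solution of Horn's problem. We study the corresponding question for strictly positive-real matrices: given their phases, what can the phases of their geometric mean be? For the Karcher mean of three or more matrices, with arbitrary positive weights, the answer is Ky Fan's majorization together with one explicit exclusion. For the equally weighted mean of two matrices the answer is different. It is equivalent to a problem on the diagonal blocks of Hermitian matrices, and is therefore governed by Horn's inequalities. For two matrices with unequal weights, we settle the case in which the mean has distinct phases. As applications, we find all possible phases of an approximant and its residual in low phase-rank approximation within the strictly positive-real matrices, and we prove a Schmidt–Mirsky theorem for a residual split into two or more terms.

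*Keywords:* matrix phase, phase-rank, geometric mean, Horn problem, majorization

*2020 MSC:* 15A42, 15A45, 15A60, 47A64

## 1. Introduction

The inequalities of Weyl, Ky Fan and Lidskii, and with them the Schmidt–Mirsky theorem, are partial answers to one question: which spectra can a sum of Hermitian matrices with given spectra have? The full answer was conjectured by Horn and proved by Klyachko [1] and Knutson and Tao [2]; see [3] for a survey. This paper treats the parallel question for matrix phases.

A sectorial matrix has canonical phases, which determine it up to congruence [4, 5]. Zhao, Ringh, Qiu and Khong [6] proposed that, for phases, the role of the arithmetic mean belongs to Drury's geometric mean [7]. On this basis they defined low phase-rank approximation and solved it for positive-imaginary matrices. The journal version of their work [8] adds the Ky Fan inequality
$$\phi(M\#N)\prec\tfrac12\big(\phi(M)+\phi(N)\big).\tag{1}$$
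Kim, Choi and Wei [9] extended these results to tensors and considered whether Lidskii's inequality has a phase analogue. On the gain side, Zhou [10] showed that the eigenvalues of the Karcher mean of positive definite matrices obey the multiplicative Horn inequalities. To our knowledge, the set of possible phases of a geometric mean has not been determined.

We determine this set for three or more strictly positive-real matrices with any positive weights (Theorem 1), and for two such matrices with equal weights (Theorem 3). When the phases of the mean are distinct, Ky Fan's inequalities are the only constraints. Further constraints appear only at repeated phases, which is where low phase-rank approximation takes place. For two matrices, these constraints involve Horn's inequalities. For three or more, they reduce to a single exclusion.

The two theorems need different methods. The first is proved by letting the gains of two of the matrices diverge in opposite directions and solving a limiting equation. The second rests on an exact correspondence between the phases of successive Schur complements and the eigenvalues of diagonal blocks of a Hermitian matrix (Theorem 4). For blocks of size one, this correspondence is the matrix case of the complex convexity theorem of Gindikin and Krötz [11] and Krötz and Otto [12]. To handle general blocks we compare supports of measures, an idea due to Klyachko [13].

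Section 2 collects background. Section 3 treats means of several matrices, and Section 4 the mean of two. Section 5 states what remains open. The longer proofs are in the appendices.

## 2. Preliminaries

### 2.1. Basic Notation

We write $j=\sqrt{-1}$, $\operatorname{Re}A=(A+A^*)/2$ and $\operatorname{Im}A=(A-A^*)/(2j)$. The leading $k\times k$ submatrix of $A$ is $A_{[k]}$, and $[A,B]=AB-BA$. The eigenvalues $\lambda(H)$ of a Hermitian matrix are listed in nonincreasing order. For $x\in\mathbb R^n$, put $e^{jx}=\operatorname{diag}(e^{jx_1},\dots,e^{jx_n})$. A vector is *constant* if all its entries are equal. Matrix logarithms are principal.

We write $x\prec y$ if, for every $k$, the sum of the $k$ largest entries of $x$ is at most that of $y$, with equality for $k=n$ [14]. Let $\mathcal M(y)=\{x\mid x\prec y\}$. If $y$ is nonconstant, the relative interior $\operatorname{ri}\mathcal M(y)$ consists of the points where the inequalities for $k<n$ are strict. It is then open in the hyperplane $\sum x_k=\sum y_k$. If $y$ is constant, $\operatorname{ri}\mathcal M(y)=\{y\}$.

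### 2.2. Canonical Phases

Let $\mathcal C_n=\{A\in\mathbb C^{n\times n}\mid\operatorname{Re}A>0\}$ be the set of strictly positive-real matrices. It is a convex cone, closed under inversion and congruence. Matrices whose numerical ranges lie in a common open half-plane bounded by a line through the origin can be rotated into $\mathcal C_n$.

Let $\mathcal D_n$ be the set of nonincreasing vectors in $(-\pi/2,\pi/2)^n$. Each $A\in\mathcal C_n$ equals $T^*e^{j\phi(A)}T$ for some nonsingular $T$ and a unique $\phi(A)\in\mathcal D_n$, its vector of *canonical phases* [5]. The *phase-rank* $\operatorname{prank}(A)$ counts the nonzero phases [6].

The numbers $\tan\phi_k(A)$ are the eigenvalues of $(\operatorname{Re}A)^{-1/2}(\operatorname{Im}A)(\operatorname{Re}A)^{-1/2}$. Hence the phases are continuous, and they interlace under compression. Inversion changes their signs.

Let $\log\det$ be the holomorphic branch on $\mathcal C_n$ that vanishes at $I$. By continuity, $\operatorname{Im}\log\det A=\sum_k\phi_k(A)$. Interlacing then gives
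$$\psi_k(A):=\sum_{l\le k}\phi_l(A)\ \ge\ \operatorname{Im}\log\det(W^*AW)\tag{2}$$
for every $n\times k$ matrix $W$ of rank $k$.

### 2.3. The Horn Problem

Write $H\nabla K=(H+K)/2$. The classical problem is the following.

**Problem 1.** Given $\lambda(H)$ and $\lambda(K)$ for Hermitian $H,K$, find all possible $\lambda(H\nabla K)$.

**Lemma 1** ([1, 2]; see [3]). *The triples $(\lambda(H),\lambda(K),\lambda(H\nabla K))$ form a convex polyhedral cone, described by the trace identity and Horn's inequalities. This cone is a linear image of the cone of hives, which is given by $O(n^2)$ linear inequalities in $O(n^2)$ variables.*

## 3. Phases of the Geometric Mean of Several Matrices

We first define the mean and pose the phase counterpart of Problem 1. We then solve it for three or more matrices and apply the solution to the phase-rank.

### 3.1. Definition of the Mean

Let $G,A\in\mathcal C_n$. Since $A+sG$ is nonsingular for $s\ge0$, the matrix $Z=\log(G^{-1}A)$ is defined. By continuity,
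$$\operatorname{Im}\operatorname{tr}\log(G^{-1}A)=\psi_n(A)-\psi_n(G).\tag{3}$$
The weighted geometric mean is $G\#_tA=Ge^{tZ}$ [7, 15]. For $0<t<1$, the integral formula for fractional powers gives
$$G\#_tA=\frac{\sin\pi t}{\pi}\int_0^\infty(G^{-1}+sA^{-1})^{-1}s^{t-1}\,ds\ \in\ \mathcal C_n.$$

Fix $m\ge2$ and positive weights $w_1,\dots,w_m$ with sum one.

**Lemma 2.** *For $A_1,\dots,A_m\in\mathcal C_n$, the equation*
$$\sum_{i=1}^m w_i\log(G^{-1}A_i)=0\tag{4}$$
*has exactly one solution $G\in\mathcal C_n$.*

*Proof.* See Appendix A. ∎

We denote the solution by $\mathcal G(A_1,\dots,A_m)$. For positive definite matrices it is the Karcher mean [16], whose holomorphic continuation can also be approached through Pálfia's Löwner theorem [17].

By uniqueness, $\mathcal G$ commutes with direct sums and with simultaneous congruence. For $m=2$ it equals $A_1\#_{w_2}A_2$. With two equal weights, (4) is equivalent to $GA_1^{-1}G=A_2$, and we recover Drury's mean $A_1\#A_2$.

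### 3.2. Problem Formulation

**Problem 2** (Horn Problem for Phases). Given $\alpha^1,\dots,\alpha^m\in\mathcal D_n$, find all *attainable* vectors, that is, all vectors
$$\theta=\phi(\mathcal G(A_1,\dots,A_m))\quad\text{with }A_i\in\mathcal C_n,\ \phi(A_i)=\alpha^i.$$

Put $\eta=\sum_iw_i\alpha^i$. If $\theta\in\mathcal D_n$ and $\theta\prec\eta$, let $0=k_0<k_1<\dots<k_p=n$ be the indices $k$ for which $\sum_{l\le k}\theta_l=\sum_{l\le k}\eta_l$. We call the sets $\{k_{\nu-1}+1,\dots,k_\nu\}$ the *segments*.

### 3.3. Solution for Three or More Matrices

**Theorem 1.** *Let $m\ge3$. A vector $\theta\in\mathcal D_n$ is attainable if and only if*

*(a) $\theta\prec\eta$, and*

*(b) there is no segment on which $\theta$ is constant and exactly one of $\alpha^1,\dots,\alpha^m$ is nonconstant.*

*For $m=2$, these conditions are necessary, and they are sufficient if the entries of $\theta$ are distinct.*

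*Proof.* See Appendix B. ∎

**Example 1.** Let $m=n=3$ with equal weights. Take $\alpha^1=(6a,0,-6a)$ with $0<a<\pi/12$, and $\alpha^2=\alpha^3=0$. Condition (a) describes the quadrilateral with vertices
$$(2a,0,-2a),\quad(a,a,-2a),\quad(0,0,0),\quad(2a,-a,-a).$$
Condition (b) removes the last three vertices and nothing else. An arithmetic mean of Hermitian matrices with these spectra can reach only the first vertex.

**Corollary 1.** *For every $m\ge2$ and all positive weights, the closure of the attainable set is $\{\theta\in\mathcal D_n\mid\theta\prec\eta\}$.*

*Proof.* If $\eta$ is constant, the set is $\{\eta\}$. Otherwise the vectors with distinct entries are dense in it, and they satisfy (b). ∎

Consequently, every Horn inequality that does not follow from Ky Fan's fails for phases.

### 3.4. Connections to Low Phase-Rank Approximation

**Corollary 2.** *Let $0\le r<n$. If a mean of matrices with phases $\alpha^1,\dots,\alpha^m$ has phase-rank at most $r$, then*
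$$\sum_{k>r}\eta_k\ \le\ 0\ \le\ \sum_{k\le n-r}\eta_k.\tag{5}$$
*Conversely, such a mean exists if (5) holds, $m\ge3$, and at least two of the $\alpha^i$ have distinct entries.*

*Proof.* If $\theta\prec\eta$, any sum of $n-r$ entries of $\theta$ lies between the two sums in (5). This proves necessity.

If (5) holds, convexity gives $x\in\mathcal M(\eta)$ whose last $n-r$ entries sum to zero. Replace these entries by their average and sort. The result is a vector $\theta\prec\eta$ with at least $n-r$ zeros. Condition (b) holds because two of the $\alpha^i$ are nonconstant on every segment with more than one element. ∎

The starting point of [6] is the minimization of $\Phi(\phi(X))$ subject to $\operatorname{prank}(X^{-1}\#A)\le r$, where $\Phi$ is a symmetric gauge function. For positive-imaginary $A$ and $X$, the optimal value found there is $\Phi(0,\dots,0,\phi_{r+1}(A),\dots,\phi_n(A))$.

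In low-rank approximation, the triangle inequality shows that nothing is gained by splitting the residual into several terms. For phases, splitting replaces the tail by its average.

**Theorem 2.** *Let $A\in\mathcal C_n$, $0\le r<n$ and $q\ge2$, and let $\Phi$ be a symmetric gauge function. With equal weights,*
$$\inf\Big\{\sum_{i=1}^q\Phi(\phi(X_i))\ \Big|\ X_i\in\mathcal C_n,\ \operatorname{prank}\mathcal G(A,X_1^{-1},\dots,X_q^{-1})\le r\Big\}=\Phi(0,\dots,0,\underbrace{\mu,\dots,\mu}_{n-r}),$$
*where*
$$\mu=\frac1{n-r}\max\Big\{0,\ \sum_{k>r}\phi_k(A),\ -\sum_{k\le n-r}\phi_k(A)\Big\}.$$

*Proof.* For a feasible tuple, put $\xi=\sum_i\phi(X_i^{-1})$, so that $(q+1)\eta=\phi(A)+\xi$. By (5), some $n-r$ entries of $\xi$ have absolute values summing to at least $(n-r)\mu$. The triangle inequality and Fan's dominance theorem [14] give
$$\sum_i\Phi(\phi(X_i))\ge\Phi(\xi)\ge\Phi(0,\dots,0,\mu,\dots,\mu).$$

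For the reverse inequality, let $\xi$ be $0$, $(0,\dots,0,-\mu,\dots,-\mu)$ or $(\mu,\dots,\mu,0,\dots,0)$, according to which term attains the maximum. Then $\phi(A)+\xi$ is nonincreasing and satisfies the inequalities (5).

Take a strictly decreasing vector $v$ with sum zero, and prescribe $\phi(X_i^{-1})=\xi/q+\epsilon v$ for small $\epsilon>0$. This preserves (5). Corollary 2 supplies a tuple with these phases whose mean has phase-rank at most $r$, and a simultaneous congruence makes its first member equal to $A$. Now let $\epsilon\to0$. ∎

## 4. Phases of the Geometric Mean of Two Matrices

Let $\theta\in\mathcal D_n$ take the values $\vartheta_1>\dots>\vartheta_s$ with multiplicities $n_1,\dots,n_s$. Partition all matrices into blocks of these sizes.

**Theorem 3.** *For $\alpha,\beta,\theta\in\mathcal D_n$, the following are equivalent.*

*(a) There are $M,N\in\mathcal C_n$ with $\phi(M)=\alpha$, $\phi(N)=\beta$ and $\phi(M\#N)=\theta$.*

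*(b) There are Hermitian $H,K$ with $\lambda(H)=\alpha$ and $\lambda(K)=\beta$ such that the diagonal blocks of $H\nabla K$ are $\vartheta_1I_{n_1},\dots,\vartheta_sI_{n_s}$.*

*Proof.* See Appendix C. ∎

Problem 1 asks for $H\nabla K=\operatorname{diag}(\theta)$. Thus passing from eigenvalues to phases amounts exactly to leaving the off-diagonal blocks free.

The main ingredient is the next theorem. Every $A\in\mathcal C_n$ factors uniquely as $A=L\operatorname{diag}(S_1,\dots,S_s)U$, where $L$ and $U$ are block lower and block upper triangular with identity diagonal blocks. The *block pivots* $S_\nu$ are the successive Schur complements. They are strictly positive-real, being the diagonal blocks of $U^{-*}AU^{-1}$.

**Theorem 4.** *For every $\alpha\in\mathcal D_n$ and all block sizes $n_1,\dots,n_s$,*
$$\{(\phi(S_1),\dots,\phi(S_s))\mid A\in\mathcal C_n,\ \phi(A)=\alpha\}=\{(\lambda(H_{11}),\dots,\lambda(H_{ss}))\mid H=H^*,\ \lambda(H)=\alpha\}.$$

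*Proof.* See Appendix C. ∎

**Remark 1.** The right-hand set is described by Horn's inequalities [18]. Indeed, write $H+2I=F^*F$ with $F=[F_1\ \cdots\ F_s]$. Then $H_{\nu\nu}+2I=F_\nu^*F_\nu$, and $H+2I$ has the spectrum of $\sum_\nu F_\nu F_\nu^*$. This construction is reversible.

Condition (b) of Theorem 3 asks for block spectra of $H$ and $K$ with $\lambda(K_{\nu\nu})=\lambda(2\vartheta_\nu I-H_{\nu\nu})$. By repeated use of Lemma 1, this is a linear feasibility problem with $O(n^3)$ variables and constraints.

**Example 2.** Let $\alpha=0$, $\beta=(4b,4b,-6b)$ and $\theta=(b,0,0)$, with $0<b<\pi/12$. For equal weights, both conditions of Theorem 1 hold. However, a $3\times3$ Hermitian matrix with a zero $2\times2$ diagonal block has middle eigenvalue zero. By Theorem 3, $\theta$ is not attainable.

Now replace the positive definite matrix $M$ by two positive definite matrices, each of weight $1/4$. By Theorem 1, $\theta$ becomes attainable.

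### 4.1. Connections to the Original Approximation Problem

In [6], the residual of an approximant $E$ to $A$ is $E^{-1}AE^{-1}$. Within $\mathcal C_n$, Theorem 3 describes all possible phases of the approximant and the residual, whatever their signs.

**Corollary 3.** *Let $A\in\mathcal C_n$ and $\theta,\xi\in\mathcal D_n$. The following are equivalent.*

*(a) There is $E\in\mathcal C_n$ with $\phi(E)=\theta$ such that $E^{-1}AE^{-1}$ belongs to $\mathcal C_n$ and has phases $\xi$.*

*(b) There are Hermitian $K,H$ with $\lambda(K)=\phi(A)$ and $\lambda(H)=\xi$ such that the diagonal blocks of $K-H$ are $2\vartheta_\nu I_{n_\nu}$.*

*Proof.* For $E,X\in\mathcal C_n$, the equation $X=E^{-1}AE^{-1}$ says that $E=X^{-1}\#A$. Apply Theorem 3, and use a simultaneous congruence to make $N=A$. ∎

## 5. Conclusion and Future Directions

For strictly positive-real matrices, we have solved the Horn problem for phases for three or more matrices with any positive weights, and for two matrices with equal weights. The case left open is that of two matrices with unequal weights whose mean has repeated phases.

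The construction in Appendix B uses matrices with large condition numbers. It would be useful to know how the attainable set shrinks when the gains are bounded. Real matrices and operators on Hilbert space are further natural settings.

## Appendix A. Proof of Lemma 2

For $A=P+jK\in\mathcal C_n$, with $P$ and $K$ Hermitian, define
$$h(A)=\operatorname{tr}(\operatorname{Re}A)^{-1}+\operatorname{tr}\big(\operatorname{Re}(A^{-1})\big)^{-1}=\operatorname{tr}(P^{-1}+P+KP^{-1}K).$$
This function is convex, its sublevel sets are compact subsets of $\mathcal C_n$, and $h(A^{-1})=h(A)$.

The curve $\gamma(t)=G\#_tA$ satisfies $\gamma''=\gamma'\gamma^{-1}\gamma'$. With $X=\gamma(t)$ and $V=\gamma'(t)$, we get
$$(h\circ\gamma)''(t)=d^2h_X(V,V)+dh_X(VX^{-1}V).$$
This is the average of the second derivatives at $s=0$ of
$$h(X+sV)\qquad\text{and}\qquad h\big((X^{-1}-sX^{-1}VX^{-1})^{-1}\big).$$
Both functions are convex in $s$, so $h\circ\gamma$ is convex. Therefore
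$$h(A)\ge h(G)+dh_G\big(G\log(G^{-1}A)\big).$$
Averaging over $A=A_i$ shows that every solution of (4) satisfies $h(G)\le\sum_iw_ih(A_i)$.

Replace $A_i$ by $(1-s)I+sA_i$ for $0\le s\le1$. All solutions stay in one compact sublevel set of $h$. On a larger open sublevel set, the Brouwer degree of the left side of (4) is therefore independent of $s$. At $s=0$ the map is $G\mapsto-\log G$, which has degree one.

At $s=1$ the map is holomorphic. Its zero set is a compact analytic set, hence finite [19, Thm. 14.3.1]. Each isolated zero of a holomorphic map has positive local degree [20, Chap. 5]. So there is exactly one zero. ∎

## Appendix B. Proof of Theorem 1

Throughout, $D=e^{j\theta}$. By congruence, $\theta$ is attainable exactly when $D$ itself is a mean of matrices with the given phases.

### B.1. Necessity

**Lemma 3.** *Let $A\in\mathcal C_n$, $Z=\log(D^{-1}A)$ and $1\le k<n$. Then*
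$$\psi_k(A)\ge\psi_k(D)+\operatorname{Im}\operatorname{tr}Z_{[k]}.\tag{B.1}$$
*If equality holds and $\theta_k>\theta_{k+1}$, then $Z$ and $A$ are block diagonal with blocks of sizes $k$ and $n-k$, and $A_{[k]}$ carries the $k$ largest phases of $A$.*

*Proof.* The curve $\gamma(t)=De^{tZ}$ satisfies $\gamma(\frac{s+t}2)=\gamma(s)\#\gamma(t)$. Inequality (1) holds for all $M,N\in\mathcal C_n$ [8, Thm. 1]. Hence the continuous function $f=\psi_k\circ\gamma$ is convex on $[0,1]$.

Partition $D$ and $Z$ after the $k$th index, and take $W=\begin{bmatrix}I\\ tC\end{bmatrix}$ in (2). Expansion in $t$ gives
$$f(t)\ge f(0)+t\operatorname{Im}\operatorname{tr}Z_{11}+t^2q(C)+O(t^3),\tag{B.2}$$
where
$$q(C)=\operatorname{Im}\operatorname{tr}\Big(\tfrac12Z_{12}Z_{21}+Z_{12}C+D_1^{-1}C^*D_2(Z_{21}+C)\Big).$$
Thus $f'(0+)\ge\operatorname{Im}\operatorname{tr}Z_{11}$, and convexity gives (B.1).

If equality holds, convexity also gives $f(t)\le f(0)+t\operatorname{Im}\operatorname{tr}Z_{11}$. Then (B.2) forces $q(C)\le0$ for all $C$.

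For $p\le k<l$, put $a=Z_{pl}$, $b=Z_{lp}$ and $\delta=\theta_p-\theta_l\in(0,\pi)$, and let $c$ be the corresponding entry of $C$. The pair $(p,l)$ contributes
$$\tfrac12\operatorname{Im}(ab)+\operatorname{Im}\big(c(a-e^{j\delta}\bar b)\big)-|c|^2\sin\delta$$
to $q(C)$. The maximum of this expression over $c$ is
$$\frac{|a|^2+|b|^2-2\cos\delta\,\operatorname{Re}(ab)}{4\sin\delta},$$
which is positive unless $a=b=0$.

Hence $Z_{12}=0$ and $Z_{21}=0$, and $A=De^Z$ is block diagonal. By (3), the phases of $A_{[k]}$ sum to $\psi_k(A)$, so they are the $k$ largest. ∎

Suppose that $D=\mathcal G(A_1,\dots,A_m)$, and put $Z_i=\log(D^{-1}A_i)$. Since $\sum_iw_iZ_i=0$, averaging (B.1) and (3) proves (a). It also shows that (B.1) is an equality for every $A_i$ whenever $k$ is the last index of a segment.

Let $J=\{a+1,\dots,b\}$ be a segment with at least two elements. The definition of a segment gives
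$$\theta_a\ge\eta_a\ge\eta_{a+1}>\theta_{a+1}\quad\text{if }a>0,\qquad \theta_b>\eta_b\ge\eta_{b+1}\ge\theta_{b+1}\quad\text{if }b<n.$$
By Lemma 3, the principal blocks $A_{i,J}$ and $Z_{i,J}$ indexed by $J$ are direct summands, and the phases of $A_{i,J}$ are the entries of $\alpha^i$ indexed by $J$.

Assume that $\theta$ and all $\alpha^i$ with $i\ne i_0$ are constant on $J$. For $i\neq i_0$, the block $A_{i,J}$ is a scalar multiple of a positive definite matrix, so $\operatorname{Im}Z_{i,J}$ is scalar. Then $\operatorname{Im}Z_{i_0,J}$ is scalar as well. It follows that $A_{i_0,J}$ is a scalar multiple of a positive definite matrix, and $\alpha^{i_0}$ is constant on $J$. This proves (b).

### B.2. Auxiliary Constructions

The Gelfand–Tsetlin polytope $\mathrm{GT}(\alpha)$ consists of the arrays $g=(g^1,\dots,g^n)$ with
$$g^k\in\mathbb R^k,\qquad g^n=\alpha,\qquad g^{k+1}_l\ge g^k_l\ge g^{k+1}_{l+1}.$$
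Put $\mathrm{wt}(g)_k=\sum_lg^k_l-\sum_lg^{k-1}_l$. The points of $\mathrm{GT}(\alpha)$ are the arrays $(\lambda(H_{[k]}))_k$ with $\lambda(H)=\alpha$, and $\mathrm{wt}$ returns the diagonal of $H$. By the Schur–Horn theorem [14], $\mathrm{wt}$ maps $\mathrm{GT}(\alpha)$ onto $\mathcal M(\alpha)$.

**Lemma 4.** *Let $\alpha\in\mathcal D_n$ and $d^0\in\operatorname{ri}\mathcal M(\alpha)$. For $d$ near $d^0$ in $\mathcal M(\alpha)$, there is a lower triangular $B(d)\in\mathcal C_n$, continuous in $d$, with diagonal $e^{jd}$ and phases $\alpha$.*

*Proof.* An affine surjection of polytopes maps relative interior onto relative interior [21, Sec. 6]. So near $d^0$ there is an affine choice of $g\in\operatorname{ri}\mathrm{GT}(\alpha)$ with $\mathrm{wt}(g)=d$. The pattern of equal entries in each row $g^k$ is constant on this relative interior.

We construct nested Hermitian matrices $K_k$, continuous in $d$, with $\lambda(K_k)=\tan g^k$. Start with $K_1=\tan g^1_1$. Given $K_k$, choose a unit eigenvector $u_\mu$ for each distinct eigenvalue $\mu$. This can be done continuously near $d^0$, because the multiplicities are constant. By interlacing,
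$$\frac{\prod_l(z-\tan g^{k+1}_l)}{\prod_l(z-\tan g^k_l)}=z-a-\sum_\mu\frac{c_\mu}{z-\mu},$$
where $a\in\mathbb R$ and $c_\mu\ge0$ are continuous in $d$. Obtain $K_{k+1}$ by bordering $K_k$ with the column $\sum_\mu\sqrt{c_\mu}\,u_\mu$, its adjoint, and the corner entry $a$.

The leading submatrices of $Y=I+jK_n$ have phases $g^k$. Factor $Y=LPU$, with $P$ diagonal and $L,U$ unit lower and upper triangular. Then $P=|P|e^{jd}$. Take $B(d)=T^*YT$ with $T=U^{-1}|P|^{-1/2}$. ∎

**Lemma 5.** *Let $X=\operatorname{diag}(x_1,\dots,x_n)$ with $x_1>\dots>x_n$, and let $Q_0$ be diagonal with no diagonal entry in $(-\infty,0]$. For $Q$ near $Q_0$, factor $Q=LPU$ as above. Then, uniformly in $Q$,*
$$\log(Qe^{\tau X})-L(\tau X+\log P)L^{-1}\to0\qquad\text{as }\tau\to\infty.$$

*Proof.* Let $\epsilon=(\epsilon_{kl})_{k>l}$ be real parameters. Form $L^\epsilon$ by multiplying the $(k,l)$ entry of $L$ by $\epsilon_{kl}$, and $U^\epsilon$ by multiplying the $(l,k)$ entry of $U$ by $\epsilon_{kl}$. Consider the smooth map
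$$\Gamma_\epsilon(L,P,U)=(U^\epsilon)^{-1}LP(L^\epsilon)^{-1}U.$$
At $\epsilon=0$ it is $(L,P,U)\mapsto LPU$, a local diffeomorphism at $(I,Q_0,I)$. By the implicit function theorem, $Q=\Gamma_\epsilon(\tilde L,\tilde P,\tilde U)$ with $(\tilde L,\tilde P,\tilde U)=(L,P,U)+O(\epsilon)$, uniformly for $Q$ near $Q_0$.

Take $E=e^{\tau X}$ and $\epsilon_{kl}=e^{\tau(x_k-x_l)}$. Then $\tilde L^\epsilon=E\tilde LE^{-1}$ and $\tilde U^\epsilon=E^{-1}\tilde UE$. With $V=(\tilde U^\epsilon)^{-1}\tilde L$, we obtain $QE=V\tilde PEV^{-1}$. Hence
$$\log(QE)=V(\tau X+\log\tilde P)V^{-1}.$$
The claim follows because $V-L$ and $\tilde P-P$ are exponentially small in $\tau$. ∎

Define $\Omega(S)=D^{-1}S^*D-S$.

**Lemma 6.** *Let $\alpha,d^0$ be as in Lemma 4 and $X$ as in Lemma 5. Let $d$ range over a neighborhood of $d^0$ in $\mathcal M(\alpha)$, $C$ over the real diagonal matrices, and $S$ over the strictly upper triangular matrices. There are matrices $A_\tau(d,C,S)\in\mathcal C_n$ with phases $\alpha$, continuous in $(d,C,S)$, such that*
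$$\log(D^{-1}A_\tau)-\tau X\ \to\ C+j\operatorname{diag}(d-\theta)+[\Omega(S),X]\tag{B.3}$$
*locally uniformly as $\tau\to\infty$. The same holds if $X$ has strictly increasing entries and $S$ is strictly lower triangular.*

*Proof.* Put $T=I+S/\tau$ and $F=e^{(\tau X+C)/2}$, and let $A_\tau=T^*FB(d)FT$. This matrix is congruent to $B(d)$. Moreover,
$$D^{-1}A_\tau=T^{-1}Qe^{\tau X}T,\qquad Q=TD^{-1}T^*\,FB(d)F^{-1}\,e^C.$$
Since $B(d)$ is lower triangular, $FB(d)F^{-1}-e^{jd}$ is exponentially small. Therefore
$$Q=\big(I+(S+D^{-1}S^*D)/\tau+O(\tau^{-2})\big)\,e^Ce^{j(d-\theta)}.$$
As $|d_k-\theta_k|<\pi$, the factors of $Q=LPU$ satisfy
$$T^{-1}L=I+\Omega(S)/\tau+O(\tau^{-2}),\qquad \log P\to C+j\operatorname{diag}(d-\theta).$$
Lemma 5 now gives (B.3). The argument does not use the ordering of $\theta$, so reversing the coordinates proves the last assertion. ∎

From now on, *blocks* are the groups of coordinates on which $\theta$ takes the same value. Let $\Pi(M)$ denote the block diagonal part of $M$.

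**Lemma 7.** *If $\theta$ is nonconstant, there are positive definite matrices $P$ arbitrarily close to $I$ such that every diagonal block of $\operatorname{Im}\log(D^{-1}P)$ has distinct eigenvalues.*

*Proof.* The discriminant of each block is real analytic on the connected cone $P>0$. It suffices to show, for each block separately, that it is not identically zero.

Fix a block of size $q$ on which $\theta=\vartheta$. Choose one further coordinate, where $\theta=\vartheta+\delta$ with $0<|\delta|<\pi$. Let $P$ be the identity on all other coordinates. On these $q+1$ coordinates, take
$$P=\begin{bmatrix}1&p^*\\p&\Lambda\end{bmatrix},\qquad\Lambda=\operatorname{diag}(1,\dots,q),\qquad p=(\epsilon,\epsilon^2,\dots,\epsilon^q)^T,$$
with $\epsilon>0$ small. With $D_0=\operatorname{diag}(e^{j\delta},I_q)$, we have on these coordinates
$$\log(D^{-1}P)=-j\vartheta I+\int_0^\infty\big((1+s)^{-1}I-(P+sD_0)^{-1}D_0\big)\,ds.$$

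By block inversion, the imaginary part of the lower block is $-\vartheta I+\sin\delta\,\operatorname{diag}(p)\,\Gamma_\epsilon\operatorname{diag}(p)$, where
$$(\Gamma_\epsilon)_{kl}=\int_0^\infty\frac{s\,ds}{(k+s)(l+s)\,\big|1+se^{j\delta}-p^*(\Lambda+sI)^{-1}p\big|^2}.$$
As $\epsilon\to0$, the matrix $\Gamma_\epsilon$ tends to a Gram matrix of the linearly independent functions $1/(k+s)$. This limit is positive definite. By the min-max principle, the $k$th eigenvalue of $\operatorname{diag}(p)\Gamma_\epsilon\operatorname{diag}(p)$ lies between two fixed positive multiples of $\epsilon^{2k}$. These eigenvalues are distinct for small $\epsilon$. ∎

### B.3. Sufficiency

By taking direct sums, we may treat each segment separately. A segment with one element is realized by scalars. So assume that $n\ge2$ and that there is a single segment. Then $\eta$ is nonconstant and $\theta\in\operatorname{ri}\mathcal M(\eta)$. Relabel so that $\alpha^1$ is nonconstant.

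Comparison of support functions shows that $\mathcal M(\eta)=\sum_iw_i\mathcal M(\alpha^i)$. Relative interiors add [21, Sec. 6], so
$$\theta=\sum_iw_id^i,\qquad d^i\in\operatorname{ri}\mathcal M(\alpha^i).$$

*Step 1: choice of $A_3,\dots,A_m$.* We claim that, after a small change of the $d^i$, there are $A_3,\dots,A_m$ with the prescribed phases such that $Y=\sum_{i\ge3}w_i\log(D^{-1}A_i)$ satisfies
$$\Pi(\operatorname{Im}Y)=\operatorname{diag}(y),\qquad w_1(d^1-\theta)+w_2(d^2-\theta)+y=0,\tag{B.4}$$
where the entries of $y$ are distinct within each block. If $m=2$ and $\theta$ has distinct entries, this holds with $Y=0$ and $y=0$.

Let $m\ge3$, and put $y^0=\sum_{i\ge3}w_i(d^i-\theta)$. We first make $\Pi(\operatorname{Im}Y)$ arbitrarily close to $\operatorname{diag}(y^0)$, with distinct eigenvalues in each block. There are two cases.

- Suppose that a second $\alpha^i$ is nonconstant, and label it $\alpha^3$. Perturb $d^1$ and $d^3$, keeping $w_1d^1+w_3d^3$ fixed, so that $y^0$ has distinct entries. For $i\ge3$, Lemma 6 with $C=S=0$ gives $A_i$ with $\operatorname{Im}\log(D^{-1}A_i)$ arbitrarily close to $\operatorname{diag}(d^i-\theta)$.
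- Suppose that $\alpha^i$ is constant, with value $c_i$, for every $i\ge2$. By (b), $\theta$ is nonconstant. Take $A_3=e^{jc_3}P$ with $P$ from Lemma 7, and $A_i=e^{jc_i}I$ for $i\ge4$. Each diagonal block of $\operatorname{Im}Y$ then differs by a scalar matrix from that of $w_3\operatorname{Im}\log(D^{-1}P)$.

In either case, conjugate $A_3,\dots,A_m$ by a common block diagonal unitary so that $\Pi(\operatorname{Im}Y)=\operatorname{diag}(y)$, with $y$ close to $y^0$. By (3), $y$ and $y^0$ have the same sum. Since $\alpha^1$ is nonconstant, $d^1+(y^0-y)/w_1$ still lies in $\operatorname{ri}\mathcal M(\alpha^1)$. Taking this as the new $d^1$ proves the claim.

*Step 2: the limiting equation.* Fix a real diagonal $X$ with strictly decreasing entries. Write an arbitrary matrix with zero diagonal as $S=S_1-S_2$, with $S_1$ strictly upper and $S_2$ strictly lower triangular. Apply Lemma 6 twice:

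- to $\alpha^1$ and $X/w_1$, with parameters $(d,C/w_1,S_1)$ and $d$ near $d^1$, to obtain $A_{1,\tau}$;
- to $\alpha^2$ and $-X/w_2$, with parameters $(d^2,0,S_2)$, to obtain $A_{2,\tau}$.

For a block diagonal unitary $V$, put
$$F_\tau(S,C,d,V)=w_1\log(D^{-1}A_{1,\tau})+w_2\log(D^{-1}A_{2,\tau})+V^*YV.$$
Since $V$ commutes with $D$, at a zero of $F_\tau$ we have
$$D=\mathcal G(A_{1,\tau},A_{2,\tau},V^*A_3V,\dots,V^*A_mV).$$
It therefore suffices to find a zero.

By (3), $F_\tau$ takes values in the real vector space $\mathcal V=\{M\mid\operatorname{Im}\operatorname{tr}M=0\}$. The terms $\pm\tau X$ cancel, so $F_\tau$ converges locally uniformly to the smooth map
$$F=C+[\Omega(S),X]+j\operatorname{diag}\big(w_1(d-\theta)+w_2(d^2-\theta)\big)+V^*YV.$$

*Step 3: a regular zero of $F$.* For $k\ne l$ and $\omega=e^{j(\theta_l-\theta_k)}$, the entries of $\Omega=\Omega(S)$ satisfy
$$\begin{bmatrix}\Omega_{kl}\\ \overline{\Omega_{lk}}\end{bmatrix}=\begin{bmatrix}-1&\omega\\ \omega&-1\end{bmatrix}\begin{bmatrix}S_{kl}\\ \overline{S_{lk}}\end{bmatrix}.$$
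If $\theta_k\ne\theta_l$, then $\omega^2\ne1$, and these two entries are arbitrary. If $\theta_k=\theta_l$, the only constraint is $\Omega_{kl}=-\overline{\Omega_{lk}}$. Also $[\Omega,X]_{kl}=(x_l-x_k)\Omega_{kl}$. Hence the real linear map $(S,C)\mapsto C+[\Omega(S),X]$ has range
$$\mathcal V_0=\{M\mid\Pi(\operatorname{Im}M)=0\}.$$
By (B.4), we can choose $S$ and $C$ so that $F(S,C,d^1,I)=0$.

The derivative of $F$ at this point maps onto $\mathcal V$. Indeed, the variables $(S,C)$ supply $\mathcal V_0$, and $\Pi\circ\operatorname{Im}$ identifies $\mathcal V/\mathcal V_0$ with the traceless block diagonal Hermitian matrices. Variations of $d$ supply all the traceless real diagonal matrices. Variations of $V$ supply $[\operatorname{diag}(y),W]$ for block diagonal skew-Hermitian $W$. Since $y$ has distinct entries within each block, these commutators are all the block diagonal Hermitian matrices with zero diagonal.

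So $F$ has a continuous right inverse $\iota$ on a small closed ball about $0$ in $\mathcal V$. For large $\tau$, the map $M\mapsto M-F_\tau(\iota(M))$ sends this ball into itself. By Brouwer's theorem it has a fixed point $M$, and $\iota(M)$ is a zero of $F_\tau$. ∎

## Appendix C. Proofs of Theorems 3 and 4

Let $dV$ be the normalized Haar measure on the unitary group. Let $\mathsf m_\alpha$ be the distribution of the diagonal of $V^*\operatorname{diag}(\alpha)V$. We use two known facts.

1. For nonsingular $T$, factor $TV=V'R$, with $V'$ unitary and $R$ upper triangular with positive diagonal. Then $V\mapsto V'$ is a diffeomorphism, and $dV'=\prod_kR_{kk}^{2(2k-n-1)}\,dV$ [22, Chap. I, Lemma 5.19].
2. For strictly decreasing $x$, the eigenvalues of the leading submatrices of $V^*\operatorname{diag}(x)V$ are uniformly distributed on $\mathrm{GT}(x)$. This polytope has volume $\prod_{k<l}(x_k-x_l)/(l-k)$ [23].

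For $A\in\mathcal C_n$, let $p_k=\det A_{[k]}/\det A_{[k-1]}$ be the scalar pivots, and put
$$a(A)=(\angle p_1,\dots,\angle p_n),\qquad \rho(A)=\prod_k|p_k|^{2k-n-1}=|\det A|^{n-1}\prod_{k<n}|\det A_{[k]}|^{-2}.$$

**Lemma 8.** *If $\phi(A)=\alpha$ and $f$ is continuous, then*
$$\int f\big(a(V^*AV)\big)\,\rho(V^*AV)\,dV=c(\alpha)\int f\,d\mathsf m_\alpha,\qquad c(\alpha)=\prod_{k<l}\frac{\alpha_k-\alpha_l}{\sin(\alpha_k-\alpha_l)},\tag{C.1}$$
*where a factor with $\alpha_k=\alpha_l$ equals one.*

*Proof.* Congruence by an upper triangular $R$ with positive diagonal multiplies $p_k$ by $R_{kk}^2$. By the first fact, the left side of (C.1) is therefore unchanged when $A$ is replaced by $T^*AT$. So we may take $A=I+j\operatorname{diag}(\tan\alpha)$. By continuity, we may also assume that $\alpha$ has distinct entries.

Let $g^k=\phi((V^*AV)_{[k]})$. By the second fact, the array $\tan g$ is uniformly distributed on $\mathrm{GT}(\tan\alpha)$. Moreover,
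$$a(V^*AV)=\mathrm{wt}(g),\qquad\rho(V^*AV)=\prod_l\sec^{n-1}\alpha_l\ \prod_{k<n}\prod_{l\le k}\cos^2g^k_l.$$
The last double product cancels the Jacobian of $g\mapsto\tan g$. Hence, under the weighted measure, $g$ has constant density on $\mathrm{GT}(\alpha)$. Its total mass is
$$\prod_l\sec^{n-1}\alpha_l\ \prod_{k<l}\frac{\alpha_k-\alpha_l}{\tan\alpha_k-\tan\alpha_l}=c(\alpha).$$
By the second fact again, $\mathrm{wt}$ sends the uniform distribution on $\mathrm{GT}(\alpha)$ to $\mathsf m_\alpha$. ∎

*Proof of Theorem 4.* Fix $A$ with phases $\alpha$, and let $S_\nu$ denote the block pivots of $V^*AV$. An upper triangular congruence acts on each block pivot by a congruence. By the QR factorization, the left-hand set in the theorem is therefore the range of the continuous map
$$V\mapsto\gamma=(\gamma^1,\dots,\gamma^s),\qquad\gamma^\nu=\phi(S_\nu).$$

The scalar pivots of $V^*AV$ are those of $S_1,\dots,S_s$, taken in order. Hence
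$$\rho(V^*AV)=\prod_\nu\rho(S_\nu)\,|\det S_\nu|^{e_\nu},\qquad e_\nu=2(n_1+\dots+n_{\nu-1})+n_\nu-n.$$
Replacing $V$ by $V\operatorname{diag}(V_1,\dots,V_s)$ replaces $S_\nu$ by $V_\nu^*S_\nu V_\nu$. Make this substitution in (C.1), integrate over the unitary matrices $V_\nu$, and apply Lemma 8 to each $S_\nu$. This gives
$$\mathsf m_\alpha=\int\mathsf m_{\gamma^1}\otimes\dots\otimes\mathsf m_{\gamma^s}\,d\kappa(\gamma),\tag{C.2}$$
where $\kappa$ is the image under $V\mapsto\gamma$ of the measure
$$c(\alpha)^{-1}\prod_\nu c(\gamma^\nu)\,|\det S_\nu|^{e_\nu}\,dV.$$
This density is positive and continuous, and the unitary group is compact. So the support of $\kappa$ is exactly the left-hand set.

Let $\kappa'$ be the joint distribution of the spectra of the diagonal blocks of $V^*\operatorname{diag}(\alpha)V$. Its support is the right-hand set. The same substitution shows that $\kappa'$ also satisfies (C.2).

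It remains to show that (C.2) determines $\kappa$. Lift $\kappa$ to the measure on block diagonal Hermitian matrices that is invariant under block unitary conjugation and has block spectra distributed as $\kappa$. The Fourier transform of the lift is invariant too, so it is determined by its values at diagonal matrices. By (C.2), these values are those of the Fourier transform of $\mathsf m_\alpha$. Thus $\kappa=\kappa'$, and the two supports coincide. ∎

*Proof of Theorem 3.* Let $D=e^{j\theta}$.

Assume (a). After a congruence, $M\#N=D$, so $N=DM^{-1}D$. If the block pivots of $M^{-1}$ are $S_\nu$, those of $N$ are $e^{2j\vartheta_\nu}S_\nu$. Put $\gamma^\nu=\phi(S_\nu)$. The phases of $e^{2j\vartheta_\nu}S_\nu$ agree with the entries of $\gamma^\nu+2\vartheta_\nu$ modulo $2\pi$. They differ from these entries by less than $2\pi$, so they are equal to them.

By Theorem 4, there are Hermitian $H'$ and $K$ with spectra $\phi(M^{-1})$ and $\beta$, and with block spectra $\gamma^\nu$ and $\gamma^\nu+2\vartheta_\nu$, respectively. Diagonalize their diagonal blocks by block unitary conjugations. Then $H=-H'$ and $K$ satisfy (b).

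Assume (b), and put $\gamma^\nu=\lambda(-H_{\nu\nu})$, so that $\lambda(K_{\nu\nu})=\gamma^\nu+2\vartheta_\nu$. By Theorem 4, there are $Y_0,N_0\in\mathcal C_n$ with phases $\lambda(-H)$ and $\beta$ whose block pivots have phases $\gamma^\nu$ and $\gamma^\nu+2\vartheta_\nu$, respectively. Let $S=\operatorname{diag}(e^{j\gamma^1},\dots,e^{j\gamma^s})$. Applying block triangular congruences to $Y_0$ and $N_0$ separately, we may assume that
$$Y_0=SU_0,\qquad N_0=L_0\,DSD,$$
where $U_0$ and $L_0$ are block upper and block lower triangular with identity diagonal blocks.

Put $W=DL_0^*D^{-1}U_0$. We seek a block upper triangular $U$ with identity diagonal blocks such that
$$D^2UD^{-2}=WU.\tag{C.3}$$
For $\nu<\mu$, this equation reads
$$\big(e^{2j(\vartheta_\nu-\vartheta_\mu)}-1\big)U_{\nu\mu}=\sum_{\nu<l\le\mu}W_{\nu l}U_{l\mu}.$$
The coefficient on the left is nonzero, since $0<\vartheta_\nu-\vartheta_\mu<\pi$. So (C.3) can be solved by induction on $\mu-\nu$.

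Let $T=D^{-1}U_0UD$. Equation (C.3) gives $L_0^*T=DUD^{-1}$, and therefore
$$T^*N_0T=(DU^*D^{-1})(DSD)(D^{-1}U_0UD)=D(U^*Y_0U)D.$$
The matrices $M=(U^*Y_0U)^{-1}$ and $N=T^*N_0T$ have phases $\alpha$ and $\beta$, and they satisfy $DM^{-1}D=N$. Hence $M\#N=D$, which proves (a). ∎
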